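# On Lossless Parallelization of Minimax Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning in two-player games requires many calls to a leaf evaluator, and these calls are naturally made in batches. Batching interferes with pruning, because a leaf must be requested before the values that would prune it are known. The best instance-wise guarantees lose a constant factor for this reason, and it has not been known whether the loss is necessary. We show that it is not. For every fixed branching factor and batch size $M$, a randomized algorithm solves *every* uniform real-valued game tree in $(1+o(1))S/M$ expected rounds as the depth grows, where $S$ is the number of leaves that sequential alpha-beta search reads on the same instance. The constant 1 is optimal. The proof treats parallelization as selective prediction and shows that almost every step of a large search admits nearly certain forecasts of future work. As a consequence, we determine the optimal number of batches for binary win/loss games up to a factor $1+o(1)$.

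## 1 Introduction

Identifying the best action in a game tree is a basic planning problem (Knuth & Moore, 1975; Kaufmann & Koolen, 2017). Its cost is measured in calls to a leaf evaluator, such as a value network or a simulator. Alpha-beta search can reduce this cost to about the square root of the number of leaves, but it chooses each leaf only after seeing all earlier values. As in batched bandits (Perchet et al., 2016), one would like to know how many extra samples are needed when queries must be made $M$ at a time.

The strongest instance-wise result we know is due to Karp & Zhang (1998). On uniform win/loss trees, they guarantee a speedup equal to a constant fraction of the number of workers. To our knowledge, it has remained open whether this fraction can tend to one, even for two workers. There is a natural reason to doubt it. At any step of a win/loss search, only the next leaf is certain to be needed, and an adversary may arrange for any other to be pruned.

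We therefore ask: *can batched search match the sample efficiency of sequential search on every instance?* The answer is yes (Thm. 1). It rests on a statement about arbitrary read-once formulas (Thm. 2), which also gives the exact asymptotic batch complexity of binary win/loss games (Cor. 1). We complement these results with an explicit bound for batches that grow with the depth (Thm. 3).

## 2 Preliminary: Alpha-Beta Search and Batched Evaluation

Consider the complete $d$-ary tree of depth $n$, with $d\ge2$. The root is a MAX node, and levels alternate between MAX and MIN. An instance $x$ assigns a real number to each leaf, and $V(v)$ denotes the minimax value of node $v$.

Consider the left siblings of $v$ and of its ancestors. Let $\alpha(v)$ be the largest value among those with a MAX parent, and $\beta(v)$ the smallest among those with a MIN parent. The defaults are $-\infty$ and $+\infty$. Left-to-right alpha-beta search visits $v$ if and only if
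$$\alpha(v)<\beta(v) \tag{1}$$
(Baudet, 1978). Let $S=S(x)$ be the number of leaves it visits.

A *formula* is a finite binary tree with an AND or OR gate at each inner node and a separate input bit at each leaf. The children of $u$ are $u0$ and $u1$, and its value is $\mathrm{val}(u)$. The value 1 is *decisive* for OR, and 0 is decisive for AND.

The procedure SOLVE$(u)$ reads $u$ if it is a leaf. Otherwise it calls SOLVE$(u0)$, and then calls SOLVE$(u1)$ unless $\mathrm{val}(u0)$ is decisive for $u$. Let $s(u)$ be the number of leaves that SOLVE$(u)$ reads, and let $s=s(\mathrm{root})$. A node of a formula is *visited* if SOLVE(root) calls it. Note that $s(u)$ is defined for unvisited nodes too.

**Main challenges.** A spare worker has to start on a subtree that may later be pruned. The subtree may also be too small to keep the worker busy, and its cost $s(u)$ is unknown in advance. With real values, even a subtree that is needed can be searched at the wrong threshold.

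## 3 Overview of the Main Results

The central observation is that many pending alternatives make a safe forecast possible. Suppose that the input is random, and that SOLVE is inside an OR of $k$ unresolved subtrees. If one of them is very likely to fail when its turn comes, then the work that follows its failure is almost surely needed. Otherwise, for large $k$, one of them is very likely to succeed, and the work that follows success of the group is almost surely needed. In either case there is a time at which a spare worker can be used safely.

This argument is useful only if the subtrees involved have comparable costs. We remove much smaller subtrees by cheap *probes*. A limiting argument then shows that the remaining tree must contain the required pattern. Hence a Bayes-optimal forecaster leaves almost no worker idle, since it could otherwise be improved. The minimax theorem removes the prior.

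For real values, we reduce the search to threshold tests that share their observations. Random sampling at one random height ensures that tests too short to parallelize contribute only $o(S)$ rounds.

## 4 Parallel Minimax Search: Theory and Consequences

### 4.1 What Is Lossless Parallelization?

An *$M$-worker algorithm* reads at most $M$ leaves per round and receives their values at the end of the round. It may be randomized, but it must always output the root value. This also identifies a best action: set all unread leaves to $-\infty$ and choose a child of largest value. We count rounds of evaluation, not other computation.

**Overhead.** Let $T_{\mathbb A}(x)$ be the expected number of rounds of algorithm $\mathbb A$. Its speedup on $x$ is $S(x)/T_{\mathbb A}(x)$, and its worst-case overhead is
$$\mathrm{Overhead}(\mathbb A)=\sup_x \frac{M\,T_{\mathbb A}(x)}{S(x)}-1 .$$
The overhead is never negative. If all leaf values are equal, (1) gives $S=d^{\lceil n/2\rceil}+d^{\lfloor n/2\rfloor}-1$. Every correct algorithm must read that many leaves, since it must read those of one strategy for each player (Knuth & Moore, 1975).

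### 4.2 Can the Overhead Vanish?

**Theorem 1.** *Fix $d\ge2$ and $M\ge1$. There are $M$-worker algorithms $\mathbb A_n$ for $d$-ary trees of depth $n$ with arbitrary real leaf values such that $\mathrm{Overhead}(\mathbb A_n)\to0$ as $n\to\infty$.*

The speedup is thus at least $(1-o(1))M$ uniformly over instances, with no assumption on move ordering. If leaf values are random, as with rollout averages, the guarantee holds conditionally on them. The main ingredient applies to trees of any shape.

**Theorem 2.** *For every $M$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Every formula of depth at most $m$ has a randomized $M$-worker algorithm that, on every input, reads all visited leaves and uses at most*
$$(1/M+\varepsilon)\,s+C\,2^{\varepsilon m}$$
*rounds in expectation.*

Both theorems concern query complexity. The algorithm in Thm. 2 is an optimal strategy in a finite zero-sum game determined by the formula, $M$ and $\varepsilon$. We do not claim that it can be computed efficiently, and our proof gives no rate of convergence in Thm. 1.

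### 4.3 The Batch Complexity of Win/Loss Games

Let $R_M(n)$ be the smallest worst-case expected number of rounds of any $M$-worker algorithm on binary game trees of depth $n$ with leaves in $\{0,1\}$.

**Corollary 1.** *For fixed $M$, $R_M(n)=(1+o(1))R_1(n)/M$.*

*Proof.* Serializing each batch gives $R_M\ge R_1/M$. Saks & Wigderson (1986) proved that $R_1(n)$ is attained by running SOLVE after swapping the children of each node independently with probability $1/2$. Apply Thm. 2 to the swapped formula with any $\varepsilon<1/2$, and use $R_1(n)\ge2^{\lfloor n/2\rfloor}$. ∎

## 5 Beyond a Fixed Number of Workers

For very large batches we prove a weaker but explicit bound. It assumes finite precision, although the number of bits may be exponential in the depth.

**Theorem 3.** *Fix $d$, let $m=n\lceil\log_2d\rceil$, and let $n$ be sufficiently large. Suppose that leaf values are $b$-bit integers, with $b\le2^{m/10}$. For every integer $1\le w\le m/200$, a deterministic algorithm with $M=\binom{m+w}{w}$ workers uses at most $2\cdot201^w\,S/M$ rounds on every instance.*

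For constant $w$, this is linear speedup with $\Theta(n^w)$ workers. For $w=o(n)$, the speedup is $M^{1-o(1)}$.

## 6 Related Works

Finkel & Fishburn (1982) analyze tree splitting, whose speedup on best-ordered trees is of order $\sqrt M$. Marsland & Popowich (1985) study search overhead empirically. Althöfer (1993) proves linear speedup on average for random trees. The closest work is Karp & Zhang (1998). They prove linear speedup on all uniform AND/OR trees with polynomially many workers, using an analysis of Harting for superlinear numbers of workers. For real values they analyze best-ordered trees. Thm. 3 uses their selection rule.

In learning theory, Kaufmann & Koolen (2017) study sequential best-action identification with noisy leaves. Jun et al. (2016) and Koyamada et al. (2024) study batched identification of best arms.

Our proof uses several existing ideas. Viewing a tree from a random node and passing to a limit is in the spirit of Furstenberg & Weiss (2003). The martingale argument across scales appears in selective prediction (Drucker, 2013; Qiao & Valiant, 2019). Threshold tests come from SCOUT (Pearl, 1980), and their use with memory from Plaat et al. (1996). Narrowing an interval by sampling is as in Floyd & Rivest (1975).

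## 7 Conclusion

Batches of any fixed size cost asymptotically no extra leaf evaluations relative to alpha-beta search, on any uniform game tree. It remains open whether a deterministic or computationally efficient algorithm has this property, and how quickly the batch size may grow.

# Supplementary Material

Appendix A introduces the forecasting problem and derives Thm. 2 from one lemma, which is proved in Appendix B. Appendix C proves Thms. 1 and 3.

## A A Forecasting Framework for Parallel Search

Fix a formula and $M$. The visited leaves, in the order in which SOLVE reads them, are called *steps*. A *target for a node $v$* is a right child $u1$ such that $v$ is $u0$ or a descendant of $u0$.

A *forecaster* is a deterministic procedure that accompanies SOLVE(root). Before each step it may read some leaves, called *probes*. It then names at most $M-1$ distinct targets for that step. Its choices may depend on the values of earlier steps and probes. Repeated probes are answered from memory, so there are finitely many forecasters.

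Each naming of a target $y$ is a *hint*. A hint is *bad* if $y$ is not visited, or if $y$ was already named at least $s(y)$ times. A step with $j$ hints has $M-1-j$ *empty slots*, and it is *open* if it has at least one. Let $N_e,N_b,N_p$ count the empty slots, bad hints and probes, and let $z$ count the open steps.

**Lemma 1.** *Every forecaster yields an $M$-worker algorithm that reads all visited leaves in at most $s/M+z+N_b+N_p$ rounds.*

*Proof.* Simulate the forecaster step by step, spending one round on each probe. Initially no leaf is marked, and probes do not mark leaves. If the current step $t$ is marked, move on. Otherwise spend a *main round*. In it, read and mark $t$ and, for each named target $y$, the first unmarked leaf in the reading sequence of SOLVE$(y)$, if there is one. That leaf can be identified because its predecessors have been read. The targets are disjoint subtrees that do not contain $t$.

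We claim that each good hint $y$ in a main round marks a new visited leaf. Any earlier mark inside $y$ came from a target $y'$ that overlaps $y$.

- The node $y'$ is not a proper descendant of $y$, because no step inside $y$ has occurred.
- If $y'$ were a proper ancestor of $y$, then SOLVE$(y')$ would read $t$ before any leaf of $y$. Then $t$ would already be marked.

Hence $y'=y$. Since the hint is good, $y$ is visited and fewer than $s(y)$ of its leaves are marked. This proves the claim.

There are therefore at most $(s+N_e+N_b)/M$ main rounds, and $N_e\le Mz$. ∎

For $\eta\in(0,1)$, define the loss of a forecaster as
$$\Lambda=N_e+(N_b+N_p)/\eta .$$

**Lemma 2.** *Fix $M$ and $\eta,\gamma\in(0,1)$. There is $m_0$ such that the following holds for $m\ge m_0$. Take any formula of depth at most $m$ and any input distribution with $\mathbb Es\ge2^{\gamma m}$. Then every forecaster that minimizes $\mathbb E\Lambda$ satisfies $\mathbb Ez\le\gamma\,\mathbb Es$.*

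**Proof of Theorem 2.** Set $\gamma=\varepsilon/2$, $\eta=\varepsilon/(2M)$ and $C=2^{m_0}$. Consider the finite zero-sum game in which one player picks a forecaster and the other picks an input. The cost is the number of rounds of the algorithm in Lemma 1, minus $(1/M+\varepsilon)s$.

Fix an input distribution. If $m<m_0$ or $\mathbb Es<2^{\gamma m}$, the forecaster that does nothing has expected cost at most $\mathbb Es\le C2^{\varepsilon m}$.

Otherwise take a minimizer of $\mathbb E\Lambda$. Comparison with doing nothing gives $\mathbb E(N_b+N_p)\le\eta M\,\mathbb Es$. By Lemmas 1 and 2, its expected cost is at most zero.

The minimax theorem now gives a distribution over forecasters with expected cost at most $C2^{\varepsilon m}$ on every input. ∎

## B Proofs: Safe Forecasts Exist

We first show that a certain random infinite tree cannot exist. We then construct such a tree from any sequence of counterexamples to Lemma 2.

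### B.1 Infinite Instances

An *infinite instance* assigns a gate, a Boolean value and a size $\sigma(v)\in[0,\infty]$ to each finite binary word $v$. The values respect the gates, and
$$\sigma(v)=\begin{cases}\sigma(v0)&\text{if }\mathrm{val}(v0)\text{ is decisive for }v,\\ \sigma(v0)+\sigma(v1)&\text{otherwise.}\end{cases}\tag{2}$$
A word is *visited* if, for each of its prefixes of the form $w1$, the value of $w0$ is not decisive for $w$. It is *null* if its size is zero, and *heavy* otherwise.

For a random infinite instance, let $\mathcal N$ be the σ-algebra generated by the gates, the set of null words and the values of the null words. A *history of $v$* is the event that all words in a given finite set are visited, where $v$ is the last word of that set in depth-first order.

**Lemma 3.** *Let $\eta\in(0,1)$. No random infinite instance has all three of the following properties.*

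- **(P1)** *The root is heavy with positive probability.*
- **(P2)** *Almost surely, $\max\{\sigma(v):v\text{ visited},\ |v|=k\}\to0$ as $k\to\infty$.*
- **(P3)** *For every word $v$, target $y$ for $v$, history $A$ of $v$, and event $N\in\mathcal N$ on which $v$ and $y$ are heavy,*
$$\mathbb P(A\cap N\cap\{y\text{ visited}\})\le(1-\eta)\,\mathbb P(A\cap N).$$

*Proof.* Suppose that one does. There are countably many triples $(v,y,A)$, so we may pass to a regular conditional law given $\mathcal N$ with the following properties. The gates, null words and null values are deterministic, the root is heavy, and (P2) holds. Moreover,
$$\mathbb P(y\text{ visited}\mid A)\le1-\eta \tag{3}$$
whenever $v$ is heavy, $y$ is a heavy target for $v$, and $A$ is a history of $v$ of positive probability. Identities below hold almost surely.

**Removing null words.** Call a word *live* if it is heavy and visited with positive probability. Call it a *fork* if both its children are heavy.

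If a live word $v$ is not a fork, then by (2) it has exactly one heavy child. That child has the same size as $v$ and is visited whenever $v$ is. By (P2), repeating this descent leads to a fork $f(v)$ after finitely many moves. If $v$ is a fork, put $f(v)=v$.

Every gate passed on the way has one constant input. Hence $\mathrm{val}(v)$ is either constant or equal to $\mathrm{val}(f(v))$.

**Finding a guarded word.** Call a live word $v$ *guarded* if it has heavy targets $y_0,y_1$ such that $y_b$ is visited whenever $v$ is visited and has value $b$.

Let $f_1=f(\mathrm{root})$ and $f_{j+1}=f(f_j0)$. These words are always visited, so $\sigma(f_j)\to0$.

Suppose that $\mathrm{val}(f_j0)$ is constant. By (3) it is decisive, so $\sigma(f_j)=\sigma(f_{j+1})$ and $\mathrm{val}(f_j)$ is constant. If $j>1$, then $\mathrm{val}(f_{j-1}0)$ is constant as well. Continuing upward gives $\sigma(f_1)=\sigma(f_{j+1})$, which is possible for only finitely many $j$. After discarding an initial segment and renumbering, we thus have $\mathrm{val}(f_j0)=\mathrm{val}(f_{j+1})$ for all $j$.

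Suppose next that all $f_j$ have the same gate. A decisive value at $f_j0$ then propagates to $f_1$ and forces $\sigma(f_1)=\sigma(f_{j+1})$. The probability of this equality tends to zero. So $f_j1$ is visited with probability tending to one, contrary to (3).

Hence some $f_j$ and $f_{j+1}$ have different gates. The word $r=f_{j+1}0$ is guarded, because one of its values leads to $f_{j+1}1$ and the other leads to $f_j1$.

**The tree of guarded words.** For a guarded word $v$ and any history $A$ of $v$ of positive probability, (3) gives
$$\eta\le\mathbb P(\mathrm{val}(v)=1\mid A)\le1-\eta. \tag{4}$$
In particular $\mathrm{val}(v)$ is not constant, so it equals $\mathrm{val}(f(v))$.

Write $L(v)=f(v)0$ and $R(v)=f(v)1$. The word $L(v)$ is guarded: its non-decisive value leads to $R(v)$, and its decisive value leads to a target of $v$. By (4) applied to $L(v)$, the word $R(v)$ is live. It is guarded by the targets of $v$. We call $v$ an OR word or an AND word according to the gate of $f(v)$.

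For every guarded $v$, the sequence $v,R(v),R^2(v),\dots$ contains an OR word. Otherwise, given that $v$ is visited, $\mathrm{val}(v)=1$ would require every $R^i(v)$ to be visited. By (3), $R^i(v)$ is visited with conditional probability at most $(1-\eta)^i$. This contradicts (4).

**Many pending alternatives.** Put $v_1=r$. Let $g_i$ be the first OR word among $v_i,R(v_i),R^2(v_i),\dots$, and put $v_{i+1}=L(g_i)$. Let $A$ be the event that $v_{k+1}$ is visited, which has positive probability. On $A$,
$$\mathrm{val}(v_i)=\mathrm{val}(v_{i+1})\vee\mathrm{val}(R(g_i))\qquad(1\le i\le k).$$
If also $\mathrm{val}(r)=0$, then $R(g_k),\dots,R(g_1)$ are all visited, in this order.

Condition on $A$ and on visits to $R(g_k),\dots,R(g_i)$, where $i\ge2$. This is a history of $R(g_i)$. The word $R(g_{i-1})$ is then visited only if $R(g_i)$ has value 0, which by (4) has probability at most $1-\eta$. Therefore
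$$\mathbb P(\mathrm{val}(r)=0\mid A)\le(1-\eta)^{k-1}.$$
The target $y_1$ of $r$ is also a target for $v_{k+1}$. Given $A$, it is visited with probability at least $1-(1-\eta)^{k-1}$. For large $k$ this contradicts (3). ∎

### B.2 Proof of Lemma 2

Suppose that the lemma fails along a sequence with $m\to\infty$. Each member consists of a formula, an input distribution and an optimal forecaster, with $\mathbb Es\ge2^{\gamma m}$ and $\mathbb Ez>\gamma\,\mathbb Es$. Let $z(v)$ count the open steps in the subtree of $v$. A *junction* is a node whose two children are both visited.

**Choosing a random junction.** Let $\mathrm{Ent}$ denote binary entropy, so that $\mathrm{Ent}(p)\le2\sqrt{p(1-p)}$. Summing over inner nodes with $z(u)>0$, the chain rule gives
$$z\log_2z=\sum_u z(u)\,\mathrm{Ent}\Big(\frac{z(u0)}{z(u)}\Big)\le2\sum_u\sqrt{z(u)\min\{z(u0),z(u1)\}}.$$
By Jensen's inequality, the left side has expectation at least $\gamma^2m\,\mathbb Es/2$ for large $m$. Also $\sum_uz(u)\le ms$. With $c=\gamma^4/16$, the Cauchy–Schwarz inequality yields
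$$\mathbb E\sum_{u\text{ junction}}\min\{z(u0),z(u1)\}\ge c\,m\,\mathbb Es. \tag{5}$$

Call $Z=z(u0)$ the *weight* of a junction $u$. Let $\mathbb P_m$ choose an input $x$ and one of its junctions with probability proportional to $\Pr(x)\,Z$. By (5), the normalizing constant lies between $cm\,\mathbb Es$ and $m\,\mathbb Es$. Thus a class of junctions with total weight at most $Ks$ on every input has probability at most $K/(cm)$. We record three consequences.

- **(a)** There are fewer than $s$ junctions, so $Z\to\infty$ in probability.
- **(b)** Fix a word $y$ and $\delta>0$. The junctions for which $u1y$ is named more than $\delta Z$ times have total weight at most $Ms/\delta$. Their probability tends to zero.
- **(c)** Call $u$ *$\lambda$-thin* if $Z<\lambda s(u)$. Such junctions have total weight at most $\lambda ms$, and hence probability at most $\lambda/c$.

**Passing to a limit.** For each word $v$, record the gate and value of the node $u1v$, together with
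$$\sigma(v)=s(u1v)/Z,\qquad\zeta(v)=z(u1v)/Z.$$
Give each leaf of the formula an OR gate. Words strictly below a leaf receive an OR gate, the value of that leaf, and $\sigma=\zeta=0$.

These arrays lie in a compact metrizable product space, with $\sigma,\zeta\in[0,\infty]$. Along a subsequence, their laws converge weakly to a law $\mathbb P$. Before the limit, (2) holds up to an error of $1/Z$. By (a), the limit is therefore an infinite instance. Whether a word is visited depends on finitely many discrete coordinates. We will use that $\mathbb P(U)\le\liminf\mathbb P_m(U)$ for open sets $U$.

**Property (P1).** By (5), $\min\{1,\sigma(\mathrm{root})\}$ has mean at least $c$ under each $\mathbb P_m$, and hence under $\mathbb P$.

**Property (P2).** Fix $\rho,\lambda\in(0,1)$ and $k$. Consider the junctions $u$ that are not $\lambda$-thin and have a visited word $v$ of length $k$ with $\sigma(v)>\rho$. Choose one such $v$ for each. Since $Z<s(u1v)/\rho$, charging $1/\rho$ to each step below $u1v$ covers the weight of $u$.

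Fix a step, and let $s_0\ge s_1\ge\cdots$ be the values of $s(\cdot)$ along its path from the root. If its ancestor at depth $i$ charges it, then
$$s_{i+1}\le(1-\lambda)s_i\qquad\text{and}\qquad s_{i+k+1}>\rho\lambda s_i .$$
So at most $\lambda^{-1}\ln(1/(\rho\lambda))$ of the depths $i,\dots,i+k$ charge it. Split the depths into $\lceil m/(k+1)\rceil$ blocks and apply this bound to the first charging depth in each block. Together with (c), this gives
$$\mathbb P\big(\exists\text{ visited }v:\ |v|=k,\ \sigma(v)>\rho\big)\le\frac\lambda c+\frac{\ln(1/(\rho\lambda))}{c\rho\lambda(k+1)} .$$
Let $k\to\infty$ and then $\lambda\to0$. The maximum in (P2) is nonincreasing in $k$, so (P2) follows.

**Heavy visited words contain open steps.** We show that, almost surely,
$$v\text{ visited and }\sigma(v)>0\quad\Longrightarrow\quad\zeta(v)>0. \tag{6}$$
For a fixed input, put $\phi(w)=z(w)/s(w)$ at visited nodes. Along the path to a uniformly random step, $\phi$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so for every $j$,
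$$\sum_{u}\ \sum_{w\text{ visited, }j\text{ levels below }u}s(w)\big(\phi(w)-\phi(u)\big)^2\le js .$$
Suppose that $u$ is not $\lambda$-thin, $v$ is visited, $\sigma(v)>\rho$ and $\zeta(v)<\rho\lambda/2$. Then $\phi(u)\ge\lambda$, $\phi(u1v)<\lambda/2$ and $s(u1v)>\rho Z$. For fixed $v$, such junctions therefore have total weight at most $4(|v|+1)s/(\rho\lambda^2)$.

By (c), it follows that $\mathbb P(v\text{ visited},\ \sigma(v)>\rho,\ \zeta(v)=0)\le\lambda/c$ for every $\lambda$. This proves (6).

**Property (P3).** Fix $v,y,A,N$ as in (P3). By the monotone class theorem, we may assume that $N$ depends only on words of length at most some $k\ge|v|,|y|$. For $\delta\in(0,1)$, define $N_\delta$ in the same way as $N$, but treat a word $w$ as null when $\sigma(w)\le\delta^2$.

For a depth $i$, we build a new forecaster. It simulates the optimal one and keeps all its hints. At each junction $u$ of depth $i$, it knows $Z$ before the first step in $u1$. If $\delta^2Z\ge1$, it also does the following.

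1. Before that step, it runs SOLVE$(u1w)$ for at most $\delta^2Z$ probes, for each node $u1w$ with $|w|\le k$. This determines whether $N_\delta$ holds.
2. If $u1v$ is reached, it knows whether $A$ holds. On $A\cap N_\delta$, it adds the target $u1y$ at the first $\lfloor\delta Z\rfloor$ open steps below $u1v$ that do not already name it. If there are fewer such steps, it uses all of them.

Junctions of the same depth affect disjoint steps and targets, so their effects on the loss add up. Charge every new probe in full, and let $\delta Z\cdot D$ be the resulting change in loss due to $u$. Optimality, summed over all depths $i$, gives $\mathbb E_mD\ge0$.

Each added hint increases $N_b$ by at most one, so we always have $D\le(2^{k+1}\delta+1)/\eta$. Let $G$ be the event that all of the following hold:

- $\delta^2Z\ge1$;
- the node $u1y$ was originally named at most $\delta Z$ times;
- if $A\cap N_\delta$ holds, then $\sigma(y)>2\delta$ and $\zeta(v)>2\delta$.

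On $G\cap A\cap N_\delta$, exactly $\lfloor\delta Z\rfloor$ empty slots are filled, and $u1y$ is named fewer than $s(u1y)$ times in total. Hence, on $G$,
$$D\le\frac{2^{k+1}\delta}{\eta}+\frac{\lfloor\delta Z\rfloor}{\delta Z}\,\mathbf 1_{A\cap N_\delta}\Big(\frac{\mathbf 1[y\text{ not visited}]}{\eta}-1\Big).$$

Choose $\delta$ so that neither $\delta^2$ nor $2\delta$ is an atom of any $\sigma(w)$ or $\zeta(w)$ under $\mathbb P$. This excludes countably many values. Let $m\to\infty$. By (a) and (b), the probability that $G$ fails tends to
$$\mathbb P\big(A\cap N_\delta\cap\{\min(\sigma(y),\zeta(v))\le2\delta\}\big).$$
Now let $\delta\to0$. Then $\mathbf 1_{N_\delta}\to\mathbf 1_N$ pointwise, and the last probability tends to zero by (6). We obtain
$$0\le\eta^{-1}\,\mathbb P(A\cap N\cap\{y\text{ not visited}\})-\mathbb P(A\cap N),$$
which is (P3).

The limit satisfies (P1)–(P3), contradicting Lemma 3. ∎

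## C Proofs: Real-Valued Game Trees

### C.1 Threshold Tests

A *test* at a node $u$ of height $h$ asks whether $V(u)>c$, or whether $V(u)\ge c$. Apply the comparison to the leaves below $u$, and replace MAX by OR and MIN by AND. Then replace each gate by a balanced binary tree, preserving the order of its children. The result is a formula of depth at most $h\lceil\log_2d\rceil$.

A test of the first kind is *admissible* if $\alpha(u)\le c<\beta(u)$, and a test of the second kind if $\alpha(u)<c\le\beta(u)$. Every leaf that SOLVE reads in an admissible test satisfies the same pair of inequalities, because the left siblings on its path below $u$ are non-decisive. By (1), alpha-beta search visits that leaf.

### C.2 Proof of Theorem 1

Fix $\varepsilon\le1/16$ and let $n\ge2$. Implied constants may depend on $d$, $M$ and $\varepsilon$.

**Running a test.** Before each test, delete the subformulas whose values are forced by leaves already read, and contract gates with one remaining child. If the root is not forced, run the algorithm of Thm. 2 on what remains.

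On this reduced formula, SOLVE reads only unread leaves that it would also read on the full formula. All of them have been read when the test ends. Thus, over any sequence of admissible tests, the quantities $s$ in Thm. 2 sum to at most $S$. Since $2^{\varepsilon h\lceil\log_2d\rceil}\le d^{h/8}$, the expected number of rounds spent on tests is at most
$$(1/M+\varepsilon)S+C\,\mathbb E\sum_{\text{tests}}d^{\,\mathrm{height}/8}. \tag{7}$$

**The algorithm.** Draw $H$ uniformly from the even integers in $[2,n]$, and call EVAL$(\mathrm{root},-\infty,\infty)$. The procedure EVAL$(u,a,b)$ returns $V(u)$ clipped to $[a,b]$, as follows.

1. Test whether $V(u)>a$, and return $a$ if not. Test whether $V(u)\ge b$, and return $b$ if so. Skip tests at infinite endpoints. If the call continues, $u$ is called *principal*.
2. If $u$ has height $H$, sample each leaf below it independently with probability $d^{-H/2}$, and read the sample one leaf per round. Locate $V(u)$ among the sampled values in $(a,b)$ by binary search, using both kinds of test. If it equals one of them, return it. Otherwise shrink $(a,b)$ to the gap that contains it.
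3. If $u$ is a leaf, read it and return its value. If $u$ is a MAX node, set $a\leftarrow$ EVAL$(v,a,b)$ for its children $v$ from left to right, and return $a$. If $u$ is a MIN node, do the same with $b$.

By induction, the returned values are correct, and every call satisfies $\alpha(u)\le a<b\le\beta(u)$. In particular, all tests are admissible.

**A random height is cheap.** Let $S_h$ count the nodes of height $h$ that alpha-beta search visits. Let $P_h$ count the principal nodes of height $h$ when step 2 is omitted. Step 2 does not change which nodes of height $H$ are principal.

Consider a MAX node $u$ of height at least 2 that alpha-beta search visits. The MIN case is symmetric.

- If $V(u)<\beta(u)$, then the first child of each of its $d$ children is visited.
- If $V(u)>\alpha(u)$, take its first child with value above $\alpha(u)$. All $d$ children of that node are visited.

At least one case applies. If $u$ is principal, both apply, and the two sets of grandchildren share exactly one node. Hence $S_{h-2}\ge dS_h+(d-1)P_h$. Iterating gives
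$$S\ge d^{\lfloor h/2\rfloor}S_h\qquad\text{and}\qquad S\ge\tfrac12\sum_{h\ge2\text{ even}}d^{h/2}P_h. \tag{8}$$
So $X=d^{H/2}P_H$ satisfies $\mathbb EX=O(S/n)$. The expected number of sampled leaves is exactly $\mathbb EX$.

**Few tests are performed.** Let $P'_h$ count the principal nodes of height $h$ in the actual run.

Fix a principal node $u$ of height $H$. List the leaves below it with values at least $V(u)$ in increasing order, and the others in decreasing order. A principal leaf below $u$ has its value in the narrowed window, so it precedes the first sampled leaf of its list. The expected number of such leaves is at most $2d^{H/2}$. Therefore $\mathbb EP'_0\le2\,\mathbb EX$.

A principal inner node that reaches step 3 has a principal child, namely the first child that attains its value. Hence $P'_h\le P'_0+P_H$, and $\mathbb EP'_h=O(S/n)$ for every $h$. By (8), we also have $P'_h\le S_h=O(Sd^{-h/2})$. The geometric mean of these two bounds gives
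$$\mathbb EP'_h=O\big(S\,n^{-1/2}d^{-h/4}\big).$$

Charge the tests in step 1 to the parent of the tested node, noting that the root needs none. Charge those in step 2 to the node itself. A principal node of height $h$ is then charged $O(h+1)$ tests of height at most $h$. The last term of (7) is thus
$$O\Big(Sn^{-1/2}\sum_{h\ge0}(h+1)d^{-h/8}\Big)=O(S/\sqrt n).$$
The reads in steps 2 and 3 add $O(S/n)$ expected rounds. Altogether, uniformly in $x$,
$$T_{\mathbb A}(x)\le\big(1/M+\varepsilon+O(n^{-1/2})\big)\,S(x).$$
Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ proves the theorem. ∎

### C.3 Proof of Theorem 3

Find the root value by bisection, using $b$ admissible tests at the root and keeping all values read. Within a test, call a node $u$ *done* if all leaves of SOLVE$(u)$ have been read. Define $Q_w(u)$ by the first rule that applies:

- it is empty if $u$ is done or $w<0$;
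- it is $\{u\}$ if $u$ is a leaf;
- it is $Q_w(u1)$ if $u0$ is done;
- otherwise it is $Q_w(u0)\cup Q_{w-1}(u1)$.

Each round reads $Q_w(\mathrm{root})$. By induction on depth, this set has at most $\binom{m+w}{w}$ leaves.

Call a round *$(u,w,k)$-poor* if $u$ is not done at its start, all of $Q_w(u)$ is read in it, and $Q_w(u)$ contains fewer than $\binom{w+k}{w}$ leaves of SOLVE$(u)$. We claim that, if $u$ has height at most $j$, a test has at most $1.05^j\,40^{w+k}$ such rounds.

There are none if $w=0$ or $k=0$, because $Q_w(u)$ contains the first unread leaf of SOLVE$(u)$. There is at most one if $u$ is a leaf. For an inner node, a poor round is of one of two kinds.

- Both children contain unread leaves of SOLVE$(u)$. By Pascal's identity, the round is $(u0,w,k-1)$-poor or $(u1,w-1,k)$-poor.
- Only one child $v$ does. The round is then $(v,w,k)$-poor, and $v$ is the same in all rounds of this kind.

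The claim follows by induction, since $1+2/40=1.05$.

Take $k=\lfloor m/200\rfloor$. Each test has at most $1.05^m\,40^{m/100}\le2^{m/8}$ poor rounds at the root. By Appendix C.1, every other round reads at least $\binom{w+k}{w}$ new leaves that alpha-beta search visits. The total number of rounds is therefore at most
$$S\Big/\binom{w+k}{w}+b\,2^{m/8}.$$
By (8), $S\ge2^{m/4}/\sqrt d$. Also $\binom{w+k}{w}\le2^{m/100}$ and $b\le2^{m/10}$, so for large $n$ the second term is at most the first. Finally, for large $n$, $M/\binom{w+k}{w}\le(m/k)^w\le201^w$. ∎
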